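\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{question}{Question}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Near-Optimal Incentive Mechanism Design for Coded Machine Learning with Finitely Many Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A platform that runs coded machine learning on hired machines must choose workers, loads and payments without knowing the workers' costs. Ding, Fang, Duan and Huang studied this problem with the runtime replaced by its many-worker limit. We treat the true expected runtime for any number $N$ of workers. Computation times are independent, proportional to the load, and new better than used (NBU), which covers the shifted exponential model. Loads are real numbers, and the platform may pay workers to stay idle. Suppose that the time distributions are public, and that the finitely many types either have known counts or are drawn independently from known priors. For every $\delta>0$, we construct a dominant-strategy truthful mechanism for risk-neutral workers whose cost is within a factor $1+\delta$ of the best Bayesian mechanism with arbitrary loads and payments. It finds the workers and loads in $O_\delta(N\log^2N)$ expected arithmetic operations, with a very large dependence on $1/\delta$. With known counts, the guarantee holds against the complete-information optimum. The earlier mechanism can exceed that optimum by an unbounded factor at fixed $N$, and by a factor approaching $e/(e-1)$ in large markets. We also prove that computing the exact optimum is NP-hard for shifted exponential times, and that NBU times admit no fully polynomial approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
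\end{abstract}

\section{Introduction}
\subsection{Background and Motivations}
Coding protects a distributed computation against slow machines \cite{lee}. To multiply a matrix with $r$ rows by a vector, a platform hands out coded rows and decodes once any $r$ inner products have come back. When the machines belong to other people, it must also pay for their time, whose value only the owners know.

Ding et al.\ \cite{ding} formulated the resulting trade-off between runtime and payment. Their main result \cite[Theorem 2]{ding} ranks worker types by a cost-performance ratio, hires the types below a threshold, and pays in proportion to performance. It assumes shifted exponential computation times and a known number of workers of each type. It optimizes over one reward per type, and it evaluates every hired set by a formula that becomes exact as the number of workers tends to infinity.

That formula matters for incentives as well as for speed. Workers bear the cost of the true runtime, so a reward computed from an approximation may not cover their costs. This raises our first question.

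\begin{question}
For a given finite set of workers, how well can the platform choose workers and loads under the true expected runtime?
\end{question}

An approximation algorithm need not give a truthful mechanism. Truthfulness requires that a higher reported cost never increase a worker's expected hired time, and small errors in the runtime can break this condition.

\begin{question}
Can an efficient, exactly truthful mechanism approach the best cost of all mechanisms, even when the type counts are unknown?
\end{question}

\begin{question}
How much does such a mechanism save over the threshold mechanism of \cite{ding}?
\end{question}

\subsection{Contributions}
Our model has risk-neutral workers of finitely many types, independent NBU computation times, and real loads fixed at the start of a round. The platform may add idle time, which is charged in full.
\begin{itemize}
\item \emph{Near-optimal mechanisms for every $N$:} Suppose that the time distributions are public, and that types have known counts or known independent priors. We characterize the least cost of all Bayesian mechanisms and reach it within $1+\delta$ in dominant strategies (Theorem~\ref{main}). With known counts, this least cost equals the complete-information cost.
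\item \emph{The complexity of worker selection:} For fixed $\delta$, we find the workers and loads in $O(N\log^2N)$ expected arithmetic operations (Theorem~\ref{alg}). Unless $\mathrm{P}=\mathrm{NP}$, the error cannot be removed in polynomial time even for shifted exponentials, and for NBU times the dependence on $1/\delta$ cannot be polynomial (Theorem~\ref{hard}).
\item \emph{Private performances:} The cost guarantee survives private time distributions, with truthfulness as an ex post equilibrium (Corollary~\ref{priv}). For independent types this uses fines, linearly independent distributions, and prompt return of results.
\item \emph{Savings:} In its own setting, the mechanism of \cite{ding} can lose an unbounded factor at fixed $N$, and a factor approaching $e/(e-1)\approx1.58$ in large markets (Proposition~\ref{gap}).
\end{itemize}

\subsection{Related Work}
The closest work is \cite{ding}. Its journal version \cite{dingj} adds private performances and, to our knowledge, also uses asymptotically optimal loads. Those loads are due to Reisizadeh et al.\ \cite{hcmm}; Sun et al.\ \cite{sun} treat several masters with an approximate completion time. Farhadi et al.\ \cite{farhadi} give an optimal auction for replicating an uncoded task before a deadline, computed by branch and bound. We know of no earlier approximation scheme for joint worker selection and coded load assignment under the true runtime.

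Several of our tools are known. Li and Yuan \cite{li} separate a few large random variables from many small ones and summarize the latter by a compound Poisson law. Daskalakis et al.\ \cite{dask} give an additive approximation scheme for the related problem of coded storage. Our payments and virtual costs follow Myerson \cite{myerson} and Archer and Tardos \cite{at}, and we optimize over a fixed range of lotteries as in \cite{dd}. Removing rents by comparing reports goes back to Cr\'emer and McLean \cite{cm} and, for known population counts, to Piketty \cite{piketty}. Checking a report against a later signal is due to Riordan and Sappington \cite{rs}. Our main technical contribution is a range of hiring and load decisions that is near-optimal for every cost vector, can be searched exactly in near-linear time, and has exactly known expected round lengths.

Section~\ref{model} sets up the model. Sections~\ref{com} and~\ref{inc} treat complete and incomplete information. Section~\ref{comp} compares the mechanisms, and Section~\ref{conc} concludes. All proofs are in the appendices.

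\section{System Model and Preliminaries}\label{model}
\subsection{Platform Modeling: Coding and Loads}
We measure loads as fractions of the task, so $r=1$. As in \cite{ding}, loads are real numbers. The platform hires a set $\cS\subseteq\{1,\dots,N\}$ and fixes loads $\ell_i\ge0$ before the computation starts. Worker $i$ returns his whole result at time $T_i=\ell_iX_i$. The work received by time $t$ and the runtime are
\[
Y(t)=\sum_{i\in\cS}\ell_i\one\{T_i\le t\},\quad T=\inf\{t:Y(t)\ge1\}.
\]
Let $T^*(\cS)$ be the infimum of $\E[T]$ over all loads on $\cS$.

The platform releases all hired workers at a time $L\ge T$, the \emph{round length}. In \cite{ding}, $L=T$. Our mechanisms use the option of waiting longer, and our lower bounds hold with or without it.

\subsection{Worker Modeling: Costs and Performances}
Worker $i$ has a cost $c_i\ge0$ per unit time. His time $X_i$ has distribution function $F_i$ and mean $1/v_i\in(0,\infty)$. We call $F_i$ his \emph{law} and $v_i$ his \emph{speed}. His \emph{type} $(c_i,F_i)$ lies in a known set of $M$ types, over which $c_{\max}$, $v_{\min}$ and $v_{\max}$ are taken. Given the types, the $X_i$ are independent. We write $v(\cS)=\sum_{i\in\cS}v_i$, and likewise for other quantities.

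We assume throughout that each law is NBU:
\[
\Pr(X_i>s+t)\le\Pr(X_i>s)\Pr(X_i>t),\quad s,t\ge0.
\]
This holds for the shifted exponential law of \cite{ding}, $F_i(x)=1-e^{-\mu_i(x-a_i)}$ for $x\ge a_i$. It also holds for shifted Weibull laws of shape at least one, and for every law supported on an interval $[a,2a]$ with $a>0$.

\subsection{Information Scenarios}
Laws are public except in Section~\ref{privsec}. We distinguish three scenarios.
\begin{enumerate}
\item \emph{Complete information:} The platform sees every type.
\item \emph{Known counts:} The platform knows how many workers have each type, but not their individual costs. Beliefs about who has which type come from any common prior. This is the setting of \cite[Theorem 2]{ding}.
\item \emph{Independent types:} Types are drawn independently from known, possibly different, priors. This includes the strongly incomplete scenario simulated in \cite{ding}.
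\end{enumerate}

\subsection{Game Formulation}
The platform commits to a mechanism, and the workers report costs $b=(b_1,\dots,b_N)$. The mechanism chooses $\cS$ and the loads, possibly at random. The round length and the payments $p_i$ may depend on everything observed. The task must be completed unless the reports contradict known counts.

Worker $i$ maximizes the expectation of his payoff $p_i-c_iL\one\{i\in\cS\}$. For given $\gamma_1,\gamma_2>0$, the platform's cost is
\[
W=\gamma_1\E[L]+\gamma_2\sum_i\E[p_i].
\]

\begin{defn}[Feasibility]
A mechanism is feasible if, when the others are truthful, every worker who knows his own type has a nonnegative expected payoff and gains nothing by misreporting his cost.
\end{defn}

\begin{problem}[Mechanism Design]
Find the infimum $W^*$ of $W$ over all feasible mechanisms, and a mechanism that approaches it.
\end{problem}

By the revelation principle, $W^*$ also bounds the cost of equilibria of indirect mechanisms with voluntary participation. Our mechanisms meet two stronger requirements.

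\begin{defn}[DSIC and Pathwise IR]
A mechanism is dominant-strategy incentive compatible (DSIC) if the truth maximizes each worker's expected payoff for all reports of the others. It is pathwise individually rational (IR) if a truthful worker's payoff is nonnegative in every realization.
\end{defn}

Operation counts charge one unit for real arithmetic, rounding, an elementary function, a uniform random number, or a value of $F_i$ or $v_i$. We read $\log N$ as $\log(N+1)$. Hardness results refer to the usual Turing model.

\section{Incentive Mechanism Design under Complete Information}\label{com}
\subsection{Loads and Overall Runtime}
We begin with estimates that hold for every number of workers. Let $T^{(\alpha)}=\inf\{t:Y(t)\ge\alpha\}$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] If $Z$ is NBU with finite mean, then $\Pr(Z\le x)\E[Z]\le\E[\min(Z,x)]$. In particular, $\ell F_i(t/\ell)\le v_it$ for all $\ell>0$.
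\item[(b)] For all loads and all $\alpha>0$, $T^{(\alpha)}$ is NBU.
\item[(c)] If $\E[T]<\infty$, then $\sum_{i\in\cS}v_i\E[\min(T_i,T)]\ge1$. Moreover, $1/v(\cS)\le T^*(\cS)\le4/v(\cS)$.
\end{enumerate}
\end{lemma}
Appendix~\ref{abasic} gives the proof. Parts (a) and (b) are classical facts of reliability theory \cite{bp}. Together they let us control the mean runtime through a bounded time window.

\subsection{Platform's Worker Selection and Rewards}
\subsubsection{Problem Formulation}
Under complete information, the platform pays each hired worker exactly his cost. It then faces the following problem with $w=c$. Other weights will be needed in Section~\ref{inc}.

\begin{problem}[Worker Selection]
Given $w\in[0,\infty)^N$, find
\[
J^*(w)=\min_{\cS\ne\emptyset}\bigl(\gamma_1+\gamma_2w(\cS)\bigr)T^*(\cS).
\]
\end{problem}

With the limiting runtime, sorting solves this problem \cite[Theorem 1]{ding}. The true problem is harder.

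\begin{theorem}\label{hard}
Computing $J^*(c)$ is NP-hard, even for shifted exponential laws with a common shift. For NBU laws given by explicit, polynomial-time computable distribution functions, no algorithm approximates $J^*(c)$ within $1+\delta$ in time polynomial in the input size and $1/\delta$, unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}
Appendix~\ref{ahard} gives the proof.

\subsubsection{Near-Optimal Solution}
\begin{theorem}\label{alg}
Fix $\delta\in(0,1)$. Given NBU laws and $w\in[0,\infty)^N$, an algorithm deterministically computes a time $\tau\le10/v_{\min}$ and a vector $y\in[0,1]^N$. It then draws a hired set, loads and a rule for idle time. The following hold.
\begin{enumerate}
\item[(a)] $\Pr(i\in\cS)=y_i$, $L\ge T$, and $\E[L\mid\cS,\ell]=\tau$.
\item[(b)] $\tau(\gamma_1+\gamma_2\sum_iw_iy_i)\le(1+\delta)J^*(w)$.
\item[(c)] The expected hired time $\tau y_i$ is nonincreasing in $w_i$.
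\item[(d)] The expected number of operations is $O_\delta(N\log^2N)$.
\item[(e)] There is an interval of speeds outside which only $O(\delta^{-15})$ workers are hired. Inside it, $y_i=1$ if $w_i<\hat\phi_i$ and $y_i=0$ if $w_i>\hat\phi_i$, where
\[
\hat\phi_i=\max_{\ell\in\cG}\sum_{t\in\cT}\pi_t(\ell)\,\ell F_i(t/\ell).
\]
Here $\cG$ and $\cT$ are finite grids of loads and deadlines. The prices $\pi_t(\ell)\ge0$ come from one table with $O(\delta^{-4})$ entries. The interval, deadlines and table may depend on $w$.
\end{enumerate}
\end{theorem}
Appendix~\ref{aalg} gives the algorithm and the proof. The algorithm describes a hiring decision by a bounded amount of data, called a profile. Each profile certifies an expected round length, and a linear program finds the cheapest workers that realize it.

Part (e) shows what remains of the one-dimensional metric of \cite{ding}. For the workers in one speed interval, a cost-performance ratio $w_i/\hat\phi_i$ still decides. Performance is now the best expected earning under a common table of prices for work delivered by several deadlines. The index of \cite{ding} corresponds to one deadline and one price.

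\begin{remark}
The constant in (d) is very large: the algorithm enumerates $2^{\mathrm{poly}(1/\delta)}$ profiles. We do not claim that it is practical.
\end{remark}

\section{Incentive Mechanism Design under Incomplete Information}\label{inc}
\subsection{Private Costs}
Fix worker $i$ and his law, and let $z_1<\dots<z_n$ be his possible costs. Write $x_i(b)=\E[L\one\{i\in\cS\}]$ for his expected hired time at reports $b$. If he reports $z_k$, we pay him
\begin{equation}\label{pay}
p_i=z_kL\one\{i\in\cS\}+\sum_{j>k}(z_j-z_{j-1})\,x_i(z_j,b_{-i}).
\end{equation}
The first term covers his reported cost. The second is his information rent.

For independent types, let $f_k>0$ be the probability of $z_k$ given his law. Put $Q_k=f_1+\dots+f_k$ and $R_k=z_kQ_k$, with $Q_0=R_0=0$. Let $\bar R$ be the lower convex hull of the points $(Q_k,R_k)$. His \emph{ironed virtual cost} is
\[
\psi_i(z_k)=\bigl(\bar R(Q_k)-\bar R(Q_{k-1})\bigr)/f_k.
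\]
It is nonnegative and nondecreasing in $k$. Let $\psi=(\psi_i(c_i))_i$. Our main result follows.

\begin{theorem}\label{main}
For any $N\ge1$ and any finite set of types with public NBU laws,
\[
W^*=\begin{cases}J^*(c)&\text{with known counts},\\ \E[J^*(\psi)]&\text{with independent types}.\end{cases}
\]
In both scenarios and for every $\delta\in(0,1)$, there is a DSIC and pathwise IR mechanism, with idle time and the nonnegative payments \eqref{pay}, such that
\[
W\le(1+\delta)W^*.
\]
On truthful reports it runs the algorithm of Theorem~\ref{alg}, with $w=c$ and $w=\psi$ respectively. Each worker's payment needs at most $M$ further runs.
\end{theorem}
Appendix~\ref{amain} gives the proof. Only the cost is approximate. The incentive and participation constraints hold exactly under the true runtime.

With known counts, the platform pays no rent, because the other reports determine each worker's type. This depends on the counts being exact. With independent types the other reports reveal nothing, and the virtual costs account for the unavoidable rents.

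\subsection{Private Costs and Performances}\label{privsec}
Now each worker reports his law as well. We keep the benchmark $W^*$ for public laws, which no feasible mechanism can beat when laws are private.

\begin{corollary}\label{priv}
Let the laws be private and let $\delta\in(0,1)$. In each case below there is a mechanism with $W\le(1+\delta)W^*$ in which, at every possible type profile, truth-telling is an equilibrium with nonnegative expected payoffs.
\begin{enumerate}
\item[(a)] The counts are known.
\item[(b)] Types are independent, the distinct laws are linearly independent, payments may be negative, and workers return results as soon as they finish.
\end{enumerate}
Distinct shifted exponential laws are always linearly independent.
\end{corollary}
Appendix~\ref{apriv} gives the proof. Thus all three parameters $(c_i,\mu_i,a_i)$ of \cite{ding} may be private. Prompt return is also assumed in \cite{ding}. Case (b) uses rare audits with large fines and is not pathwise IR.

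\section{Comparison with the Threshold Mechanism}\label{comp}
We recall the mechanism of \cite[Theorem 2]{ding}. Let $\lambda_i>0$ solve $e^{\mu_i(\lambda_i-a_i)}=1+\mu_i\lambda_i$, and put
\[
\phi_i=\frac{\mu_i}{1+\mu_i\lambda_i},\quad\Omega_i=\frac{c_i}{\phi_i},\quad\Phi(p)=\sum_{i:\Omega_i\le p}\phi_i.
\]
The mechanism chooses $p$ to minimize $\gamma_1/\Phi(p)+\gamma_2p$. Each worker with $\Omega_i\le p$ receives load $1/(\lambda_i\Phi(p))$ and expected reward $p\phi_i/\Phi(p)$. Let $W^{\mathrm{thr}}$ be its cost under the true runtime when these workers participate.

\begin{proposition}\label{gap}
Consider shifted exponential laws and known counts, and let $\rho<e/(e-1)$.
\begin{enumerate}
\item[(a)] For every $N$, the ratio $W^{\mathrm{thr}}/W^*$ is unbounded, and the hired workers' true expected payoffs can be negative.
\item[(b)] In some instance, every nonempty set $\{i:\Omega_i\le p\}$ costs at least $\rho W^*$, even with optimal loads and no rents.
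\item[(c)] For some fixed types, with the counts and $\gamma_1$ proportional to $n$, we have $W^{\mathrm{thr}}\ge\rho W^*$ for all large $n$.
\end{enumerate}
\end{proposition}
Appendix~\ref{agap} gives the proof. The three losses come from the loads, the ranking and the rents, respectively. They do not contradict \cite{ding}, which optimizes the limiting objective over a smaller class of mechanisms. On each of these instances, our mechanism costs at most $(1+\delta)W^*$.

\section{Conclusion}\label{conc}
For public NBU computation times, with known counts or independent types, we characterized the platform's optimal cost for every number of workers. An exactly truthful mechanism with paid idle time comes within $1+\delta$ of it, while exact optimization is NP-hard. Two questions remain open. One is whether shifted exponential laws admit a fully polynomial approximation scheme. The other is what private performances cost when types are independent and fines are forbidden.

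\appendices
\section{Proof of Lemma~\ref{basic}}\label{abasic}
(a) The NBU property gives
\[
\E[Z]-\E[\min(Z,x)]=\int_0^\infty\!\Pr(Z>x+t)\,dt\le\Pr(Z>x)\E[Z].
\]
Rearrange. For the second claim, take $Z=X_i$ and $x=t/\ell$.

(b) Condition on the set of workers that have finished by time $s$, and suppose that their total load is below $\alpha$. The residual times $(T_i-s)^+$ are then independent, and each is stochastically at most $T_i$. The time $T^{(\alpha)}$ is a nondecreasing function of $(T_i)_i$, and $T^{(\alpha)}-s$ is the same function of the residual times. So the conditional probability of $T^{(\alpha)}>s+t$ is at most $\Pr(T^{(\alpha)}>t)$. Now average over the finished set.

(c) Let $T_{-i}\in[0,\infty]$ be the runtime without worker $i$. It is independent of $T_i$. Also $\{T_i\le T\}=\{T_i\le T_{-i}\}$ and $\min(T_i,T)=\min(T_i,T_{-i})$. Applying (a) to $T_i$, given $T_{-i}$, yields
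\[
\ell_i\Pr(T_i\le T)\le v_i\E[\min(T_i,T)].
\]
The left sides sum to $\E[Y(T)]\ge1$. This proves the first claim and the lower bound.

For the upper bound, take $\ell_i=2v_i/v(\cS)$. The loads sum to $2$, so the unfinished load exceeds $1$ before time $T$. Integrating it over time gives $T\le\sum_i\ell_iT_i$, whose mean is $4/v(\cS)$.\hfill$\square$

\section{Proof of Theorem~\ref{hard}}\label{ahard}
Both reductions use instances in which replication is optimal.

\begin{lemma}\label{rep}
Let the $\mu_i$ be positive integers, and let $X_i$ stochastically dominate an exponential variable of rate $\mu_i$. Put $s=\mu(\cS)$. If $\E[\min_{i\in\cS}X_i]\le1/s+1/(2s^4)$, then $T^*(\cS)=\E[\min_{i\in\cS}X_i]$.
\end{lemma}
\begin{proof}
Capping loads at $1$ does not increase $T$, and unit loads give $T=\min_iX_i$. So it suffices to prove $\E[T]\ge1/s+1/(2s^4)$ when the smallest load $\ell_j$ is below $1$. We may assume that the $X_i$ are exponential and that $\E[T]<\infty$. Lemma~\ref{basic}(c) and $\mu_j\ge1$ give
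\[
s\E[T]\ge1+\E[(T-T_j)^+].
\]
If $\ell_j\le1/(2s)$, the last term is at least $\E[T]-\E[T_j]\ge1/(2s)$.

Otherwise, note that the total completion rate is at most $s/\ell_j$. Hence $j$ finishes first with probability at least $1/s$. Another completion is then needed, and it takes expected time at least $\ell_j/s\ge1/(2s^2)$. In both cases $\E[(T-T_j)^+]\ge1/(2s^3)$.
\end{proof}

Put $n=\sum_i\mu_i$ and $a=1/(4n^4)$. For an integer $1\le k\le n$, set $c_i=\mu_i$, $\gamma_1=ak^2$ and $\gamma_2=1$. We use the identity
\begin{equation}\label{ident}
(ak^2+s)(a+1/s)=(1+ak)^2+a(s-k)^2/s.
\end{equation}

\emph{Shifted exponential laws.} Take a \textsc{Subset Sum} instance with numbers $\mu_i$ and target $k$. Give worker $i$ rate $\mu_i$ and shift $a$. Lemma~\ref{rep} gives $T^*(\cS)=a+1/s$. By \eqref{ident}, $J^*(c)\le(1+ak)^2$ exactly when some subset sums to $k$.

\emph{NBU laws.} Take an \textsc{Independent Set} instance with $n$ vertices, edges $E_1,\dots,E_m$ ($m\ge1$) and target $k$. Each vertex is a worker with $\mu_i=1$. Define
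\[
\beta_j(t)=e^{kt}\sin(2\pi mnt)\quad\text{on }I_j=\Bigl[\frac{j-1}{mn},\frac{j}{mn}\Bigr],
\]
and $\beta_j=0$ elsewhere. The function $g_i=\sum_{j:i\in E_j}\beta_j$ is continuous, with $|g_i|\le3$ and $|g_i'|\le24mn$ almost everywhere. With $\theta=a/(30mn)$, define a law on $[a,\infty)$ by
\[
\Pr(X_i>a+t)=e^{-t}(1+\theta g_i(t)),\quad t\ge0.
\]
This function starts at $1$, and it decreases because $\theta(|g_i|+|g_i'|)<1$. Since $3\theta\le a/10$, we have $e^a(1-3\theta)^2\ge1+3\theta$. This gives the NBU inequality when both arguments exceed $a$. Otherwise one factor is $1$ and the inequality is immediate. It also gives $\Pr(X_i>x)\ge e^{-x}$.

On $I_j$ we have $\prod_{i\in\cS}(1+\theta g_i)=(1+\theta\beta_j)^{|E_j\cap\cS|}$, which is within $7\theta$ of $1$. Therefore
\[
\E[\min_{i\in\cS}X_i]=a+1/s+\xi(\cS),\quad|\xi(\cS)|\le7\theta/n\le a,
\]
and Lemma~\ref{rep} applies. By \eqref{ident}, the cost of $\cS$ minus $(1+ak)^2$ is
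\[
a(s-k)^2/s+(ak^2+s)\xi(\cS).
\]
If $s\ne k$, this is at least $a/n-14\theta\ge a/(2n)$. If $s=k$, the integrals $\int e^{-kt}\beta_j\,dt$ vanish, so
\[
\xi(\cS)=\theta^2\sum_{j:E_j\subseteq\cS}\int_{I_j}e^{-kt}\beta_j^2\,dt.
\]
Each of these integrals is at least $1/(2mn)$.

Thus $J^*(c)=(1+ak)^2\le2$ if there is an independent set of size $k$. Otherwise $J^*(c)$ is larger by at least $\theta^2/(2mn)$. This gap is inverse polynomial, so a fully polynomial scheme would decide the instance.\hfill$\square$

\section{Proof of Theorem~\ref{alg}}\label{aalg}
Let $\eps$ be the largest power of two with $\eps\le\min(2^{-7},\delta/21)$, and put $\eta=\eps^{15}$.

\subsection{The Algorithm}
\emph{Scales.} A worker is \emph{eligible} at a power of two $\Lambda$ if $\eps^5\Lambda/N\le v_i\le\Lambda$. A \emph{scale} is a power of two with an eligible worker. At a given scale we measure time in units of $1/\Lambda$, so that $\Lambda=1$. An eligible worker is \emph{fast} if $v_i>\eta$, and \emph{ordinary} otherwise.

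\emph{Grids.} Let $\cT=\{\eps,2\eps,\dots,1/\eps\}$, so $|\cT|=\eps^{-2}$. Let $\ell_0$ be the largest power of two that is at most $\eps^4/N$. The load grid $\cG$ consists of the numbers $j2^{-k}\in[\ell_0,1]$ with integers $j,k$ and $1/\eps\le j<2/\eps$. It has $O_\eps(\log N)$ elements, all multiples of $\eps\ell_0$. Rounding a load in $[\ell_0,1]$ up to $\cG$ increases it by a factor at most $1+\eps$.

The \emph{class} of a load $\ell\in\cG$ is $h(\ell)=\ell$ if $\ell>\eps^9$, and $h(\ell)=0$ otherwise. Counting class $0$, there are at most $1+9\eps^{-1}\log_2(1/\eps)\le\eps^{-2}$ classes.

\emph{Profiles.} A profile $\kappa$ consists of the following data.
\begin{itemize}
\item At most $1/\eta$ slots. Slot $j$ has a load $\bar\ell_j\in\cG$ with $\bar\ell_j\ge\eps^4\eta$, and numbers $q_{jt}\in[0,1]$, $t\in\cT$, that are multiples of $\eps^4\eta$.
\item Targets $B_{ht}\ge0$ for all classes $h$ and all $t\in\cT$. They are multiples of $\eps^6$, and $\sum_hB_{ht}\le1/\eps$ for each $t$.
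\end{itemize}
There are at most $2^{\mathrm{poly}(1/\eps)}$ profiles, whatever $N$ is. Using independent Poisson and Bernoulli variables, put
\begin{align*}
Z(B)&=B_0+\sum_{h>0}h\,\mathrm{Poi}(B_h/h),\\
Y_\kappa(t)&=\sum_j\bar\ell_j\,\mathrm{Ber}(q_{jt})+Z\bigl((B_{ht})_h\bigr).
\end{align*}
For any family $(Y(t))_{t\in\cT}$, define
\[
\sigma_\alpha(Y)=\eps\sum_{t\in\cT}\Pr(Y(t)<\alpha).
\]
Write $\sigma_\kappa=\sigma_{1-\eps}(Y_\kappa)$. Keep only the profiles with $\sigma_\kappa\le9$, and set
\[
\tau_\kappa=\frac{\sigma_\kappa+3\eps}{1-12\eps}<10.
\]

\emph{Fillings.} A filling of $\kappa$ has two parts. First, it assigns distinct fast workers to the slots. Worker $i$ may fill slot $j$ if $F_i(t/\bar\ell_j)\ge q_{jt}$ for all $t\in\cT$. Second, it gives each ordinary worker numbers $y_{i\ell}\ge0$, $\ell\in\cG$, with $y_i=\sum_\ell y_{i\ell}\le1$ and
\begin{equation}\label{lp}
\sum_i\sum_{\ell:h(\ell)=h}y_{i\ell}\,\ell F_i(t/\ell)\ge B_{ht}\quad\text{for all }h,t.
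\end{equation}
There are $d\le\eps^{-4}$ constraints in \eqref{lp}. Set $y_i=1$ for workers in slots, and $y_i=0$ for the other workers who are not ordinary.

\emph{Selection.} Over all scales, profiles and fillings, the algorithm exactly minimizes
\begin{equation}\label{obj}
\tau\Bigl(\gamma_1+\gamma_2\sum_iw_iy_i\Bigr),\quad\text{where }\tau=\tau_\kappa/\Lambda.
\end{equation}
Note that $\tau\le10/v_{\min}$.

Regard ``not hired'' as one more option of an ordinary worker, with mass $1-y_i$. Call him \emph{split} if he has positive mass on at least two options. While more than $d$ workers are split, take $d+1$ of them and two used options of each. Some nonzero vector of transfers within these pairs preserves the $d$ sums in \eqref{lp}. Small transfers are feasible in both directions, so by optimality they preserve \eqref{obj}. Continue the transfer until one mass vanishes. This process ends at a minimizer with at most $d$ split workers.

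Workers in slots receive the slot loads. Each ordinary worker draws an option according to his masses. Finally, all loads are divided by $1-2\eps$. The idle time is specified in Appendix~\ref{pad}.

\subsection{Comparing Amounts of Returned Work}
For integrable variables, let
\[
\Delta(A,A')=\int\bigl(\Pr(A>z)-\Pr(A'>z)\bigr)^+dz.
\]
This is the minimum of $\E[(A-A')^+]$ over couplings, attained by the quantile coupling. It obeys the triangle inequality and is subadditive over independent sums. It vanishes when $A'$ stochastically dominates $A$, and it is symmetric when the means agree.

If $\Delta(Y(t),Y'(t))\le\eps^3$, Markov's inequality gives $\Pr(Y'(t)<\alpha-\eps)\le\Pr(Y(t)<\alpha)+\eps^2$. If this holds for all $t\in\cT$, then
\begin{equation}\label{cmp}
\sigma_{\alpha-\eps}(Y')\le\sigma_\alpha(Y)+\eps.
\end{equation}
For the returned work of an actual load assignment, $\Pr(Y(t)<\alpha)=\Pr(T^{(\alpha)}>t)$ is nonincreasing in $t$. Hence
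\begin{equation}\label{riem}
\sigma_\alpha(Y)\le\E[\min(T^{(\alpha)},1/\eps)]\le\sigma_\alpha(Y)+\eps.
\end{equation}

\begin{lemma}\label{poi}
Fix $t\in\cT$. Let $A=\sum_i\ell_i\mathrm{Ber}(u_i)$ be an independent sum over ordinary workers, with $\ell_i\in\cG$ and $u_i\le F_i(t/\ell_i)$. Put $B_h=\sum_{i:h(\ell_i)=h}\ell_iu_i$. If $\sum_hB_h\le1/\eps$, then both $\Delta(A,Z(B))$ and $\Delta(Z(B),A)$ are at most $2\eps^4$.
\end{lemma}
\begin{proof}
The sum over class $0$ has variance at most $\eps^9B_0\le\eps^8$. Replacing it by its mean therefore costs at most $\eps^4$.

In the other classes, Lemma~\ref{basic}(a) gives $u_i\le\eta\eps^{-1}\eps^{-9}=\eps^5$. In either direction, the value of $\Delta$ between $\mathrm{Ber}(u)$ and $\mathrm{Poi}(u)$ is $u-1+e^{-u}\le u^2$. Replacing these variables by Poisson variables thus costs at most $\sum_i\ell_iu_i^2\le\eps^5/\eps$. The resulting sum has the law of $Z(B)$.
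\end{proof}

\subsection{Every Filling Is Fast Enough}
We claim that for every outcome of the workers' draws,
\begin{equation}\label{sound}
\E[T]\le\tau_\kappa-\eps.
\end{equation}
Let $Y$ be the work returned by the hired workers who are not split, before the loads are divided by $1-2\eps$. Fix $t\in\cT$. Let $B'_h$ be the smaller of $B_{ht}$ and the mean contribution to $Y(t)$ of the ordinary workers in class $h$.

A split worker contributes at most $\eta/\eps$ to the left sides of \eqref{lp}, summed over $h$. So
\[
\Delta\bigl(Z((B_{ht})_h),Z(B')\bigr)\le\sum_h(B_{ht}-B'_h)\le d\eta/\eps\le\eps^{10}.
\]
Lower the completion probabilities in each class until its mean is $B'_h$. This makes the sum stochastically smaller, and Lemma~\ref{poi} applies to the result. Each worker in a slot dominates that slot's term in $Y_\kappa(t)$. Hence
\[
\Delta(Y_\kappa(t),Y(t))\le\eps^{10}+2\eps^4\le\eps^3.
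\]
Let $T'$ be the time at which $Y$ reaches $1-2\eps$. By \eqref{cmp} and \eqref{riem},
\[
\E[\min(T',1/\eps)]\le\sigma_\kappa+2\eps\le10.
\]
Thus $\Pr(T'>1/\eps)\le10\eps<1$. In particular, the total load is at least $1-2\eps$, so $T'$ has finite mean. Parts (a) and (b) of Lemma~\ref{basic} now give
\[
\E[T']\le\frac{\sigma_\kappa+2\eps}{1-10\eps}.
\]
Dividing the loads by $1-2\eps$ scales the finishing times and the returned work by the same factor. Split workers can only help. So $T\le T'/(1-2\eps)$, and $\E[T]\le(\sigma_\kappa+2\eps)/(1-12\eps)$. This proves \eqref{sound}.

\subsection{Some Filling Is Near-Optimal: Part (b)}
Let $\cS$ attain $J^*(w)$. Take the power of two $\Lambda$ with $\Lambda/2<v(\cS)\le\Lambda$. It is a scale, because the fastest worker of $\cS$ is eligible. In its time units, $v(\cS)\le1$, and $1\le T^*(\cS)\le8$ by Lemma~\ref{basic}(c).

Choose loads at most $1$ with expected runtime at most $(1+\eps)T^*(\cS)$. Round those that are at least $\ell_0$ up to $\cG$. No load decreases, and each finishing time grows by a factor at most $1+\eps$. By \eqref{riem}, the new returned work $Y$ satisfies
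\[
\sigma_1(Y)\le(1+3\eps)T^*(\cS).
\]
Discard three groups of workers:
\begin{itemize}
\item those with load below $\ell_0$, whose total load is at most $\eps^4$;
\item those with $v_i<\eps^5/N$, whose mean returned work by time $1/\eps$ is at most $\eps^4$, by Lemma~\ref{basic}(a);
\item the fast workers with load below $\eps^4\eta$, whose total load is at most $\eps^4$, since $\cS$ has at most $1/\eta$ fast workers.
\end{itemize}
Give each remaining fast worker a slot with his own load. Let $q_{jt}$ be his completion probability at time $t$, rounded down to a multiple of $\eps^4\eta$. Let $B_{ht}$ be the mean contribution at time $t$ of the remaining ordinary workers in class $h$, rounded down to a multiple of $\eps^6$. Before rounding, these means sum to at most $v(\cS)t\le1/\eps$.

This defines a profile $\kappa$, and the remaining workers fill it. At each $t\in\cT$, the discarded workers cost at most $3\eps^4$ in $\Delta$. Lemma~\ref{poi} costs $2\eps^4$, and each of the two roundings costs at most $\eps^4$. So $\Delta(Y(t),Y_\kappa(t))\le7\eps^4\le\eps^3$. By \eqref{cmp},
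\[
\sigma_\kappa\le(1+3\eps)T^*(\cS)+\eps\le9,
\]
so the profile is kept. Since $T^*(\cS)\ge1$ and $\eps\le2^{-7}$,
\[
\tau_\kappa\le\frac{1+7\eps}{1-12\eps}T^*(\cS)\le(1+21\eps)T^*(\cS).
\]
The filling hires a subset of $\cS$, and $w\ge0$. Part (b) follows.

\subsection{An Exact Expected Round Length: Part (a)}\label{pad}
Fix the drawn set and loads, and work in the time units of the chosen scale. By \eqref{sound},
\[
m:=\E\bigl[\eps\lceil T/\eps\rceil\bigr]=\eps\sum_{j\ge0}\Pr(T>j\eps)\le\tau_\kappa.
\]
Draw an independent uniform $U\in[0,1]$ and set
\[
L=\eps\lceil T/\eps\rceil+\tau_\kappa\one\{U\tau_\kappa>m\}.
\]
Then $L\ge T$ and $\E[L]=m+(\tau_\kappa-m)=\tau_\kappa$, which is (a).

The comparison with $m$ needs only a few terms of the series, as in the series method of \cite{devroye}. Let $m_j$ be the sum of its terms with index below $j$. Lemma~\ref{basic}(b) gives
\[
m_j\le m\le m_j+\tau_\kappa\Pr(T>j\eps).
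\]
After terms $0,\dots,j$ have been evaluated, the comparison is therefore undecided with probability at most $\Pr(T>j\eps)$. The expected number of evaluated terms is at most $1+m/\eps\le1+10/\eps$.

\subsection{Parts (c), (d) and (e)}
(c) The set over which \eqref{obj} is minimized does not depend on $w$. Let $(\tau,y)$ and $(\tau',y')$ be the outputs at $w_i<w_i'$, with the other weights fixed. Adding their two optimality inequalities gives $(w_i'-w_i)(\tau y_i-\tau'y_i')\ge0$.

(d) We use a result of Zemel \cite{zemel}. Consider a linear program whose nonnegative variables are partitioned into groups that each sum to one, with a fixed number of further constraints. It can be solved in a number of arithmetic operations linear in the number of variables.

Suppose that a scale has $N_\Lambda$ eligible workers. For each profile, the two parts of a filling are optimized separately. Minimizing $\sum_iw_iy_i$ under \eqref{lp} takes $O_\eps(N_\Lambda\log N)$ operations by Zemel's result. For the slots, it suffices to keep the $1/\eta$ cheapest compatible workers of each slot and enumerate, since any other choice can be exchanged for an unused one of these. Each $\sigma_\kappa$ takes $O_\eps(1)$ operations, because only Poisson values below $\eps^{-9}$ matter. A worker is eligible at $O_\eps(\log N)$ scales, so selection takes $O_\eps(N\log^2N)$ operations in total. Each transfer for split workers takes $O_\eps(1)$ operations and removes a positive mass.

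It remains to evaluate $\Pr(T>t)$. Write worker $i$'s grid load as $n_i\eps\ell_0$, and let $u_i$ be the probability that he finishes his final load by time $t$. Then $\Pr(T>t)$ is the sum of the coefficients of $\prod_i(1-u_i+u_iz^{n_i})$ in degrees below $(1-2\eps)/(\eps\ell_0)=O_\eps(N)$. Multiply the factors with equal $n_i$, as polynomials in $z^{n_i}$, by divide and conquer with the fast Fourier transform. Then combine the $O_\eps(\log N)$ results by truncated products. Both steps take $O_\eps(N\log^2N)$ operations.

(e) Take the interval $[\eps^5\Lambda/N,\eta\Lambda]$ at the chosen scale. At most $1/\eta$ workers outside it are hired. Let $\pi_{ht}\ge0$ be optimal dual multipliers for minimizing $\sum_iw_iy_i$ under \eqref{lp}, and put $\pi_t(\ell)=\pi_{h(\ell)t}$. Every optimal solution minimizes the Lagrangian, in which worker $i$'s term is
\[
\sum_\ell y_{i\ell}\Bigl(w_i-\sum_t\pi_t(\ell)\,\ell F_i(t/\ell)\Bigr).
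\]
This forces $y_i=1$ if $w_i<\hat\phi_i$, and $y_i=0$ if $w_i>\hat\phi_i$.\hfill$\square$

\section{Proof of Theorem~\ref{main}}\label{amain}
\subsection{Payments}
Fix $b_{-i}$ and suppose that $x_j:=x_i(z_j,b_{-i})$ is nonincreasing in $j$. Under \eqref{pay}, a worker of cost $z_k$ who moves his report from $z_j$ to $z_{j+1}$ changes his expected payoff by
\[
(z_j-z_k)(x_{j+1}-x_j).
\]
This is nonnegative for $j<k$ and nonpositive for $j\ge k$, so the truth is optimal. A truthful worker's realized payoff is the nonnegative sum in \eqref{pay}. Hence monotone hired times give DSIC and pathwise IR.

\subsection{Known Counts}
In a feasible mechanism, expected payments cover expected costs. Given the types and $\cS$, the mean of $L$ is at least $T^*(\cS)$. So
\[
W\ge\E\bigl[(\gamma_1+\gamma_2c(\cS))L\bigr]\ge J^*(c).
\]
The last quantity depends only on the counts.

For the upper bound, say that $b_{-i}$ \emph{fits} if the others' reported types form the known multiset with one element removed. The missing type then has law $F_i$; call its cost $c_i^\circ$. Worker $i$ is a \emph{suspect} if $b_{-i}$ fits and $b_i>c_i^\circ$. Put $L_0=10/v_{\min}$. The mechanism acts as follows.
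\begin{itemize}
\item If the reports match the counts, it runs the algorithm of Theorem~\ref{alg} with $w=b$.
\item Otherwise it hires all workers who are not suspects. One of them, say $j$, receives load $1$, the rest receive load $0$, and $L=X_j+L_0-1/v_j$. If all workers are suspects, the round is cancelled.
\end{itemize}
If $b_{-i}$ does not fit, then $x_i=L_0$ for every report of $i$. If it fits, then
\[
x_i=\begin{cases}L_0,&b_i<c_i^\circ,\\ \tau y_i\le L_0,&b_i=c_i^\circ,\\ 0,&b_i>c_i^\circ.\end{cases}
\]
So $x_i$ is nonincreasing in both cases. At truthful reports the rent in \eqref{pay} vanishes. Parts (a) and (b) of Theorem~\ref{alg} give $W\le(1+\delta)J^*(c)$. Letting $\delta\to0$ shows that $W^*=J^*(c)$.

\subsection{Independent Types}
Take a feasible mechanism of finite cost. Fix worker $i$ and his law. Let $x_k$ and $u_k$ be his expected hired time and payoff at true cost $z_k$, averaged over the other workers, and put $x_{n+1}=0$.

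By independence, reporting $z_j$ at cost $z_k$ yields $u_j+(z_j-z_k)x_j$. The incentive constraints between neighboring costs therefore give $x_{k-1}\ge x_k$ and $u_{k-1}\ge u_k+(z_k-z_{k-1})x_k$. Also $u_n\ge0$. His expected payment thus satisfies
\begin{align}
\sum_kf_k(z_kx_k+u_k)&\ge\sum_k(R_k-R_{k-1})x_k\label{m1}\\
&=\sum_kR_k(x_k-x_{k+1})\notag\\
&\ge\sum_k\bar R(Q_k)(x_k-x_{k+1})\label{m2}\\
&=\sum_kf_k\psi_i(z_k)x_k.\notag
\end{align}
Average over his law and sum over the workers. Since $\psi\ge0$,
\[
W\ge\E\bigl[(\gamma_1+\gamma_2\psi(\cS))L\bigr]\ge\E[J^*(\psi)].
\]

Our mechanism runs the algorithm with $w_i=\psi_i(b_i)$ and pays \eqref{pay}. Hired times are monotone by parts (a) and (c) of Theorem~\ref{alg}. The payments make \eqref{m1} an equality.

If $\bar R(Q_k)<R_k$, then $k<n$ and $Q_k$ is not a vertex of the hull. So $\psi_i(z_k)=\psi_i(z_{k+1})$, the algorithm receives the same input at both reports, and $x_k=x_{k+1}$. Hence \eqref{m2} is an equality too. Theorem~\ref{alg}(b) gives $W\le(1+\delta)\E[J^*(\psi)]$. Letting $\delta\to0$ identifies $W^*$.\hfill$\square$

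\section{Proof of Corollary~\ref{priv}}\label{apriv}
(a) Use the known-counts mechanism with the reported laws. Also call worker $i$ a suspect if the others' reports fit and his reported law differs from that of the missing type. Suppose the others are truthful. A false law then makes him a suspect at every reported cost, so he is neither hired nor paid. If he reports his true law, Theorem~\ref{main} applies.

(b) Let $G_1,\dots,G_K$ be the distinct laws. By linear independence, there are points $t_1,\dots,t_K$ for which the matrix $(G_j(t_k))$ is invertible. So there are linear combinations $g_j$ of the functions $\one\{x\le t_k\}$ with $\int g_j\,dG_k=\one\{j=k\}$.

With probability $1-q$, run the mechanism of Theorem~\ref{main} on the reported types, with accuracy $\delta/2$. Under any reports, its loads are at most $2$ and sum to at least $1$. So $L\le2\sum_iX_i+11/v_{\min}$. Each rent is at most $10c_{\max}/v_{\min}$. Thus no worker's expected payoff in this branch exceeds $D=23Nc_{\max}/v_{\min}$.

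With probability $q$, hold an audit: hire everyone with load $1/N$ and wait for all results. This reveals every $X_i$. A worker who reported $G_j$ is paid
\[
c_{\max}L+(D/q)\bigl(g_j(X_i)-1\bigr).
\]
The first term covers his cost and does not depend on his report. The second term changes his overall expected payoff by $0$ if the reported law is true, and by $-D$ otherwise. So a false law is never profitable. Given true laws, a false cost is not profitable by Theorem~\ref{main}.

At truthful reports, an audit has expected cost at most $C=(\gamma_1+\gamma_2Nc_{\max})/v_{\min}$. Lemma~\ref{basic}(c) gives $W^*\ge\gamma_1/(Nv_{\max})$. Taking $q=\delta\gamma_1/(2Nv_{\max}C)$ gives $W\le(1+\delta)W^*$.

Finally, suppose that a nontrivial combination of distinct shifted exponential laws vanishes. Let $a$ be the smallest shift with a nonzero coefficient. Just to the right of $a$, only laws with this shift contribute. But the functions $1-e^{-\mu(x-a)}$ with distinct $\mu>0$ are linearly independent on every interval, a contradiction.\hfill$\square$

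\section{Proof of Proposition~\ref{gap}}\label{agap}
Take $\gamma_2=1$, and recall that $W^*=J^*(c)$.

(a) Take $N$ identical workers with $c=\mu=\gamma_1=1$, and let $a\to0$. Then $\lambda\to0$. Each load is $(1+\lambda)/(\lambda N)$. Since $T\ge\min_iT_i$, we have $\E[T]\ge1/(\lambda N^2)\to\infty$. Each reward $(1+\lambda)/N$ stays bounded. Replication gives $W^*\le(1+N)(a+1/N)$.

(b) Put $z=1+\mu\lambda$. Then $a\mu=z-1-\ln z$, so any $z>1$ and $\phi>0$ define a law. Its speed satisfies $\phi/v=1-(\ln z)/z$.

Let $\gamma_1=1/n$. Worker 1 has $z=\phi_1=c_1=n$. Worker 2 has $z=e$, $\phi_2=1$ and $c_2=1+1/n$. Since $\Omega_1<\Omega_2$, every nonempty threshold set contains worker 1. By Lemma~\ref{basic}(c), such a set costs at least $c_1/(v_1+v_2)$, which tends to $1$ as $n\to\infty$. Worker 2 alone costs $(1+2/n)(1-1/e)$.

(c) The instance makes all thresholds equally good, in the spirit of the $1-1/e$ bound for budget-feasible procurement \cite{agn}. All workers have one law with $\phi=1$, so $F(\lambda)=\lambda\phi=\lambda<1$.

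If $s$ workers each have load $1/(\lambda s)$, the platform waits for $\lceil\lambda s\rceil$ of them. With $H_s$ the harmonic numbers, exponential order statistics give
\[
\E[T]=\frac1{\lambda s}\Bigl(a+\frac{H_s-H_{s-\lceil\lambda s\rceil}}{\mu}\Bigr)=\frac{1+o(1)}{s},
\]
because the bracket tends to $F^{-1}(\lambda)=\lambda$ as $s\to\infty$.

Fix an integer $k\ge1$ and put $K=\lfloor ek\rfloor$. Type $j\in\{k,\dots,K\}$ has cost $1-k/j$. There are $nk$ workers of type $k$ and $n$ of each other type, and $\gamma_1=nk$. The threshold at type $j$ hires $nj$ workers and pays $1-k/j$ in total. Its cost therefore tends to $k/j+1-k/j=1$ as $n\to\infty$, for every $j$. So $W^{\mathrm{thr}}\to1$.

Hiring everyone at cost shows that
\[
\limsup_{n\to\infty}W^*\le1-\frac kK(H_K-H_k).
\]
The right side tends to $1-1/e$ as $k\to\infty$. A sufficiently large $k$ proves the claim.\hfill$\square$

\begin{thebibliography}{99}
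\bibitem{lee} K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, ``Speeding up distributed machine learning using codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{ding} N. Ding, Z. Fang, L. Duan, and J. Huang, ``Incentive mechanism design for distributed coded machine learning,'' in \emph{Proc. IEEE INFOCOM}, 2021, arXiv:2012.08715.
\bibitem{dingj} N. Ding, Z. Fang, L. Duan, and J. Huang, ``Optimal incentive and load design for distributed coded machine learning,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 39, 2021.
\bibitem{hcmm} A. Reisizadeh, S. Prakash, R. Pedarsani, and A. S. Avestimehr, ``Coded computation over heterogeneous clusters,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019, arXiv:1701.05973.
\bibitem{sun} Y. Sun, J. Zhao, S. Zhou, and D. G\"und\"uz, ``Heterogeneous coded computation across heterogeneous workers,'' in \emph{Proc. IEEE GLOBECOM}, 2019, arXiv:1904.07490.
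\bibitem{farhadi} F. Farhadi, M. Chli, and N. R. Jennings, ``Optimal auction design for the gradual procurement of strategic service provider agents,'' arXiv:2110.12846, 2021.
\bibitem{li} J. Li and W. Yuan, ``Stochastic combinatorial optimization via Poisson approximation,'' in \emph{Proc. STOC}, 2013, arXiv:1211.1149.
\bibitem{dask} C. Daskalakis, A. De, I. Diakonikolas, A. Moitra, and R. A. Servedio, ``A polynomial-time approximation scheme for fault-tolerant distributed storage,'' in \emph{Proc. SODA}, 2014, arXiv:1307.3621.
\bibitem{myerson} R. B. Myerson, ``Optimal auction design,'' \emph{Math. Oper. Res.}, vol. 6, 1981.
\bibitem{at} A. Archer and \'E. Tardos, ``Truthful mechanisms for one-parameter agents,'' in \emph{Proc. FOCS}, 2001.
\bibitem{dd} S. Dobzinski and S. Dughmi, ``On the power of randomization in algorithmic mechanism design,'' in \emph{Proc. FOCS}, 2009.
\bibitem{cm} J. Cr\'emer and R. P. McLean, ``Full extraction of the surplus in Bayesian and dominant strategy auctions,'' \emph{Econometrica}, vol. 56, 1988.
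\bibitem{piketty} T. Piketty, ``Implementation of first-best allocations via generalized tax schedules,'' \emph{J. Econ. Theory}, vol. 61, 1993.
\bibitem{rs} M. H. Riordan and D. E. M. Sappington, ``Optimal contracts with public ex post information,'' \emph{J. Econ. Theory}, vol. 45, 1988.
\bibitem{bp} R. E. Barlow and F. Proschan, \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.
\bibitem{devroye} L. Devroye, \emph{Non-Uniform Random Variate Generation}. Springer, 1986.
\bibitem{zemel} E. Zemel, ``An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems,'' \emph{Inf. Process. Lett.}, vol. 18, 1984.
\bibitem{agn} N. Anari, G. Goel, and A. Nikzad, ``Mechanism design for crowdsourcing: An optimal $1-1/e$ competitive budget-feasible mechanism for large markets,'' in \emph{Proc. FOCS}, 2014.
\end{thebibliography}
\end{document}
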